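# The Transposed Beta Kernel Estimator Beats the Rate $n^{-2/5}$ in $L_1$ Exactly on an Arc of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k_h(x,\cdot)$ be the beta density with parameters $x/h+1$ and $(1-x)/h+1$. A sample from a density $f$ on $[0,1]$ gives the Beta kernel estimator and its transpose,

$$\hat f_h(x)=\frac1n\sum_{i=1}^n k_h(x,X_i),\qquad \tilde f_h(x)=\frac1n\sum_{i=1}^n k_h(X_i,x).$$

Bouezmarni and Rolin (2001) proposed $\tilde f_h$ for unbounded densities and found by simulation that it loses to $\hat f_h$. Let $R_n(f)$ and $R_n^*(f)$ be the expected $L_1$ errors of $\hat f_h$ and $\tilde f_h$, minimized over non-random $h\in(0,\infty]$. We compare them for every density $f$.

We show that $\liminf n^{2/5}R_n^*(f)>0$ if and only if $f$ lies outside an arc of densities joining $6x(1-x)$ to the uniform density. The risk $R_n^*$ has exact order $n^{-4/9}$ at $6x(1-x)$ and $n^{-1/2}$ inside the arc, and it vanishes at the uniform density. For each $f$ off the arc, $R_n^*/R_n$ stays between two positive constants as $n\to\infty$. For unbounded densities these constants are absolute, and examples show that either estimator can win.

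*Key words and phrases.* Beta kernel, $L_1$ error, lower bound, superefficiency, unbounded density, log-concavity.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ with density $f$ on $[0,1]$. For $0<h\le\infty$ put $m=1/h$ and

$$k(x,t)=k_h(x,t)=\frac{\Gamma(m+2)}{\Gamma(mx+1)\Gamma(m-mx+1)}\,t^{mx}(1-t)^{m-mx}.$$

The estimator $\hat f_h$ is due to Chen (1999). Exchanging the two arguments of the kernel gives $\tilde f_h$, which has the advantage of being a density. With $\|\cdot\|$ the norm of $L_1[0,1]$, we study

$$R_n(f)=\inf_{0<h\le\infty}\mathbb E\|\hat f_h-f\|,\qquad R_n^*(f)=\inf_{0<h\le\infty}\mathbb E\|\tilde f_h-f\|.$$

Bouezmarni and Rolin (2001) obtained $R_n(f)=O(n^{-2/5})$ for $f\in C^2([0,1])$. They introduced $\tilde f_h$ as their "new estimator", and it did worse than $\hat f_h$ on the two unbounded densities they simulated. This leaves open how much the exchange of arguments can gain or lose.

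Ouimet and Tolosana-Delgado (2022) extended the $L_1$ bound to the simplex. Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026) proved upper and lower bounds for the maximal risk of beta, Dirichlet and gamma kernel estimators over Hölder classes. These works concern the orientation $\hat f_h$. Transposed kernels were considered by Jones and Henderson (2007), Jeon and Kim (2013) and Hoffmann and Jones (2015), mainly through bias and variance expansions for smooth densities. We know of no $L_1$ lower bound for $\tilde f_h$, and of no comparison of the two orientations without smoothness assumptions. Our model is the theorem of Devroye and Penrod (1984): a standard kernel estimator with a symmetric, nonnegative, bounded and compactly supported kernel beats $n^{-2/5}$ at no density.

In Section 2 we show that the analogous statement for $\tilde f_h$ fails exactly on an arc of densities, and we find the risk along the arc. In Section 3 we prove that, off the arc, the two risks have the same order. Section 4 deals with unbounded densities. Bandwidths are non-random throughout, as in Theorem 2.1 of Bouezmarni and Rolin; their simulations minimized the error separately for each sample.

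## 2 $L_1$-Rates of Convergence of the Transposed Estimator

We write $w(x)=x(1-x)$ and $W(x)=w(x)+h$. The variable $Z$ is standard normal and $Y_x$ has density $k(x,\cdot)$. The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript. Put

$$\alpha(x)=\left(\frac{f(x)}{2\sqrt{\pi w(x)}}\right)^{1/2},\qquad A=\sqrt{\frac2\pi}\int_0^1\alpha,\qquad \varepsilon=n^{-1/2}h^{-1/4}.$$

By the Cauchy–Schwarz inequality, $0<A<\infty$ for every density. The means of $\hat f_h$ and $\tilde f_h$ are $Tf$ and $Sf$, where

$$Tg(x)=\int_0^1k(x,t)g(t)\,dt,\qquad Sg(t)=\int_0^1k(x,t)g(x)\,dx.$$

The letter $P$ stands for either operator, and we write $T_h,S_h,P_h$ when the bandwidth matters. Note that $T1=1$, while $S$ preserves integrals and has norm one. The beta moments give

$$\mathbb EY_x-\tfrac12=\frac{m}{m+2}\left(x-\tfrac12\right),\quad \mathbb Ew(Y_x)=\frac{m^2w(x)+m+1}{(m+2)(m+3)},\quad \operatorname{Var}Y_x=\frac{\mathbb Ew(Y_x)}{m+2}.\tag{1}$$

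Since $k(x,t)\ge w(t)^m$, the operator $S_h$ contracts functions of integral zero by the factor $1-\int w^m$. So there is a unique density $q_h$ with $S_hq_h=q_h$. For bounded $m$ the kernel is bounded, and it is continuous in $m$. Hence $q_h$ is bounded and is $L_1$-continuous in $h\in(0,\infty]$. Clearly $q_\infty=1$. We define

$$q_0(x)=6x(1-x),\qquad \mathcal A=\{q_h:0\le h\le\infty\}.$$

By (1), $\int wq_h=(1+h)/(5+6h)$, and this also holds for $h=0$. The $q_h$ are therefore distinct. Lemma 2.5 shows that $q_h\to q_0$ as $h\to0$, so $\mathcal A$ is an arc.

**Theorem 2.1** *(Rates of the transposed estimator). Let $f$ be any density on $[0,1]$.*

*(a) If $f=1$, then $R_n^*(f)=0$.*

*(b) If $f=q_{h_0}$ with $0<h_0<\infty$, then*
$$n^{1/2}R_n^*(f)\longrightarrow\sqrt{\frac2\pi}\int_0^1\sqrt{\operatorname{Var}k_{h_0}(X_1,x)}\,dx\in(0,\infty).$$

*(c) If $f=q_0$, then $n^{4/9}R_n^*(f)\to\min_{\lambda>0}G(\lambda)\in(0,\infty)$, where*
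$$G(\lambda)=\lambda^2+\int_0^1\mathbb E\left|\lambda^{-1/4}\alpha(x)Z+\lambda^2q_0(x)\right|dx.$$

*(d) If $f\notin\mathcal A$, then*
$$\liminf_{n\to\infty}n^{2/5}R_n^*(f)\ge c\,A^{4/5}\|f-q_0\|^{1/5}>0.$$

**Remark 1** Exact unbiasedness at an invariant density is a general feature of Markov kernels; compare the diffusion estimator of Botev, Grotowski and Kroese (2010). The content of the theorem lies in the behaviour at $q_0$ and in the completeness of the list. For example, no density has a risk of order $n^{-3/7}$.

The proof takes seven lemmas. In Lemmas 2.1 to 2.6 we assume $h\le1/10$, and we put $L=\lfloor m\rfloor$.

### 2.1 The Kernel and Its Iterates

Let $B_v$ have the beta law with parameters $1-v$ and $m+v$, and define

$$r(t)=r_m(t)=\int_0^1\mathbb P(B_v>t)\,dv,\qquad M(t)=M_m(t)=1-r(t)-r(1-t).$$

The identity for $S1$ below is a binomial counterpart of Ramanujan's formula for $\int_0^\infty t^u/\Gamma(u+1)\,du$.

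**Lemma 2.1** *For $j\ge1$ we have $\mathbb E|Y_x-x|^j\le C_j(hW(x))^{j/2}$. The function $M$ is concave, $0\le M\le1$, and*

$$S1=(1+h)M,\qquad \int_0^1(x-t)k(x,t)\,dx=(1+h)\,h\,w(t)M'(t),\tag{2}$$

$$\int_0^1 r\le\frac h2,\qquad \int_0^1 t\,r(t)\,dt\le h^2,\qquad\int_0^1 w|M'|\le h,\tag{3}$$

$$S(w+2h)\le(1+h)(w+2h).\tag{4}$$

**Proof** Integration by parts gives
$$\mathbb E\big[\{(m+2)(Y_x-x)+2x-1\}\varphi(Y_x)\big]=\mathbb E[w(Y_x)\varphi'(Y_x)].$$
Take $\varphi(y)=(y-x)^{j-1}$ with $j$ even, and use $w(y)\le w(x)+|y-x|$. By Hölder's inequality, $a=(\mathbb E|Y_x-x|^j)^{1/j}$ satisfies $a^2\le jh(w(x)+a)$. This proves the moment bound.

Next put
$$p_m(u,t)=\frac{\Gamma(m+1)}{\Gamma(u+1)\Gamma(m-u+1)}t^u(1-t)^{m-u},$$
so that $k(x,t)=(m+1)p_m(mx,t)$. We have
$$\partial_tp_m(u,t)=m\{p_{m-1}(u-1,t)-p_{m-1}(u,t)\},$$
and $mp_{m-1}(-v,\cdot)$ is the density of $B_v$. On integrating over $0<u<m$, the difference telescopes to $M'(t)$. Both $\int_0^mp_m(u,t)\,du$ and $M(t)$ vanish as $t\to0$, so for every $m>0$
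$$\int_0^mp_m(u,t)\,du=M_m(t).\tag{5}$$
Together with $w\,\partial_tp_m=(u-mt)p_m$, this gives (2) and $M\ge0$. The densities of the $B_v$ are nonincreasing, so $r$ is convex and $M$ is concave. The first two moments of $B_v$ give (3), since $\int w|M'|\le2\int t|r'|=2\int r$.

For (4), let $\beta_v$ be the density of $B_v$. Then
$$w(t)\beta_v(t)=\int_t^1\{(m+1)y-(1-v)\}\beta_v(y)\,dy.$$
The ratio $\beta_v/\beta_0$ is nonincreasing, so
$$\mathbb E(B_v\mid B_v>t)\le\mathbb E(B_0\mid B_0>t)\le t+\frac1{m+1}.$$
Hence $w|r'|\le\{(m+1)t+1\}r$. For $t\le1/2$ this yields
$$h(1-2t)wM'\le(w+2h)r\le(w+2h)(1-M).$$
The inequality between the outer terms extends to $t>1/2$ by symmetry. Finally, $w(x)\le w(t)+(1-2t)(x-t)$ and (2) give
$$S(w+2h)\le(1+h)\{(w+2h)M+h(1-2t)wM'\},$$
and (4) follows. ■

In particular, $T$ has norm at most $1+h$ on $L_1$, and $\|S1-1\|\le2h$. The moment bound then gives $\|Pg-g\|\to0$ as $h\to0$, first for Lipschitz $g$ and then for all $g\in L_1$.

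**Lemma 2.2** *We have $Sq_0=(1-h^2)q_0+\nu_h$, where*
$$0\le\nu_h(t)\le6\{t^{m-2}+(1-t)^{m-2}\},\qquad\int_0^1\nu_h=h^2.$$

**Proof** Use $u(m-u)p_m(u,t)=m(m-1)w(t)p_{m-2}(u-1,t)$ and (5). This gives
$$Sq_0(t)=(1-h^2)q_0(t)\int_{-1}^{m-1}p_{m-2}(u,t)\,du=(1-h^2)q_0(t)\{1+\chi(t)+\chi(1-t)\},$$
where $\chi(t)=\int_0^1p_{m-2}(-v,t)\,dv-r_{m-2}(t)$. The integrand that defines $r_{m-2}(t)$ is
$$\frac{\Gamma(m-1)}{\Gamma(1-v)\Gamma(m-2+v)}\int_t^1y^{-v}(1-y)^{m-3+v}\,dy.$$
Bounding $y^{-v}$ by $t^{-v}$ shows that it is at most $p_{m-2}(-v,t)$. Thus $0\le\chi(t)\le t^{-1}(1-t)^{m-2}$. The value of $\int\nu_h$ follows from $\int Sq_0=1$. ■

Let $k_N(x,t)$ be the kernel of $T^N$. It is the $N$-step transition density of the Markov chain with steps $x\mapsto Y_x$. The first assertion of the next lemma is a continuous counterpart of the preservation of log-concavity by Bernstein polynomials (Goodman, 1989).

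**Lemma 2.3** *The operator $S$ preserves the class of positive log-concave functions on $(0,1)$. The kernel $k_N(x,t)$ is log-concave in $t$ and unimodal in $x$.*

**Proof** Let $g$ be positive and log-concave, and fix $t$. Let $U$ have density proportional to $p_m(u,t)g(u/m)$ on $(0,m)$, with mean $my$ and variance $\sigma^2$. Differentiation gives
$$w(\log Sg)'=m(y-t),\qquad w^2(\log Sg)''=\sigma^2-m\{w(y)+(y-t)^2\}.\tag{6}$$
It is therefore enough to show that $\sigma^2\le mw(y)$.

For $g=1$, (2) and (6) give
$$\sigma^2-mw(y)=w^2\left\{\frac{M''}M-(1-h)\Big(\frac{M'}M\Big)^2\right\}\le0.$$
For general $g$, choose $t'$ so that the variable $U'$ with density proportional to $p_m(\cdot,t')$ also has mean $my$. This is possible because these densities form a full exponential family on $(0,m)$. The ratio of the densities of $U$ and $U'$ is log-concave, so it is at least one exactly on an interval, with endpoints $a,b$ say. Hence
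$$\mathbb E(U-a)(U-b)\le\mathbb E(U'-a)(U'-b).$$
The means agree, so $\sigma^2\le\operatorname{Var}U'\le mw(y)$. This proves the first assertion, and we apply it to $k_N(x,\cdot)=S^{N-1}k(x,\cdot)$.

Up to positive factors in $x$ and in $t$, the kernel $k$ equals $\exp\{mx\log(t/(1-t))\}$, so it is totally positive. By the variation diminishing theorem (Karlin, 1968, Chapter 5), $Tg-a=T(g-a)$ has no more sign changes than $g-a$, and has the same pattern of signs if the numbers agree. Thus $T$ preserves unimodality. Since $\Gamma$ is log-convex, $k(\cdot,t)$ is unimodal, and so is $k_N(\cdot,t)=T^{N-1}k(\cdot,t)$. ■

We use two standard facts (Lovász and Vempala, 2007, Section 5). A log-concave density $\varphi$ with mean $\mu$ and standard deviation $\sigma$ satisfies $\varphi\le1/\sigma$ everywhere, and $\varphi(t)\ge c/\sigma$ for $|t-\mu|\le c\sigma$. Between $\mu$ and $t$ we then have $\varphi\ge c\varphi(t)$, so
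$$\varphi(t)\le\frac C{\sigma+|t-\mu|}.\tag{7}$$

**Lemma 2.4** *For $1\le N\le m$ and $\tau=Nh$,*
$$k_N(x,t)\le C\min\left\{\frac1\tau,\ \frac1{\sqrt{\tau W(x)}},\ \frac1{\sqrt{\tau W(t)}},\ \frac{\sqrt{W(t)}}{\tau^{3/2}}\right\}.\tag{8}$$
*Moreover, there is $N_*\le Cm$ such that $k_{N_*}(x,t)\ge c$ for all $x$ and all $|t-\frac12|\le c$.*

**Proof** Let $\xi_j$ be the chain started at $x$, with mean $\mu_j$ and variance $\sigma_j^2$. Iterating (1), we get $|\mu_j-x|\le jh$ and $\mathbb Ew(\xi_j)\ge c(w(x)+jh)$ for $j\le m$. Also
$$\sigma_j^2=\Big(\frac m{m+2}\Big)^2\sigma_{j-1}^2+\frac{\mathbb Ew(\xi_j)}{m+2}.$$
Hence $\sigma_N^2\ge c(\tau w(x)+\tau^2)$. By Lemma 2.3 and (7),
$$k_N(x,t)\le\frac C{\sqrt{\tau w(x)}+\tau+|t-x|}.$$
Since $\sqrt{\tau w(t)}\le\sqrt{\tau w(x)}+\tau+|t-x|$ and $\tau\ge h$, the first three bounds follow.

For $\eta>0$ we have $1\le(w+2h)/\eta+1_{\{w<\eta\}}$, and $\{w<\eta\}$ has measure at most $4\eta$. By (4) and the first bound,
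$$S^N1\le C(W/\eta+\eta/\tau).$$
Optimizing in $\eta$ gives $S^N1\le C\sqrt{W/\tau}$. For $N\ge2$ the fourth bound now follows from
$$k_N(x,t)\le(\sup k_{\lceil N/2\rceil})\,S^{\lfloor N/2\rfloor}1(t).$$
For $N=1$ it is weaker than the first.

If $N\ge L$, conditioning on $\xi_{N-L}$ shows that $\sigma_N\ge c$. Also $|\mu_N-\frac12|\le e^{-cNh}$. Take for $N_*$ a large absolute multiple of $L$, and apply the lower bound for log-concave densities. ■

### 2.2 Bias and Variance of the Two Estimators

**Lemma 2.5** *For every density $f$,*
$$\|Sf-f\|\ge ch\|f-q_h\|,\qquad\|Tf-f\|\ge ch\|f-1\|.$$
*In particular, $\|q_h-q_0\|\le Ch$.*

**Proof** By the last assertion of Lemma 2.4, there is an absolute $\theta<1$ such that $S^{N_*}$ contracts functions of integral zero by the factor $\theta$ in $L_1$, and $T^{N_*}$ contracts the oscillation of bounded functions by the factor $\theta$. With $g=f-q_h$,
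$$\|g\|\le\|g-S^{N_*}g\|+\theta\|g\|\le N_*\|Sf-f\|+\theta\|g\|.$$
This is the first inequality. Applying it to $q_0$ and using Lemma 2.2 gives the last assertion.

Now let $g=f-1$. By (8), $\sup|T^Lg|\le C\|g\|$. So $T^{L+jN_*}g$ is uniformly within $C\theta^j\|g\|$ of a constant $a$. Since $\int g=0$ and $T$ has norm at most $1+h$,
$$\|g\|\le2\|g-a\|\le C_j\,m\|Tf-f\|+C\theta^j\|g\|.$$
It remains to fix a large $j$. ■

Write $J_{n,h}$ for the $L_1$ error of the estimator whose mean is $Pf$.

**Lemma 2.6** *For every density $f$ and either estimator, there is a function $\eta_f$ with $\eta_f(h)\to0$ as $h\to0$ such that, for all $n$,*
$$\left|\mathbb EJ_{n,h}-\int_0^1\mathbb E\big|\varepsilon\alpha(x)Z+Pf(x)-f(x)\big|\,dx\right|\le\varepsilon\{\eta_f(h)+C\varepsilon\}.$$

**Proof** We use the inequality of Devroye and Penrod stated as Lemma 2.1 in Bouezmarni and Rolin (2001). If $\bar\zeta$ is the mean of $n$ independent copies of a centred variable with variance $\sigma^2>0$ and third absolute moment $\rho$, then for every real $a$
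$$\Big|\mathbb E|\bar\zeta+a|-\mathbb E|\sigma n^{-1/2}Z+a|\Big|\le\frac{C\rho}{n\sigma^2}.\tag{9}$$
By (8), the summands of either estimator at $x$ lie in $[0,C/\sqrt{hw(x)}]$. The error in (9) therefore integrates to at most $C\varepsilon^2$. It remains to show that the standard deviation $s_h(x)$ of one summand satisfies $h^{1/4}s_h\to\alpha$ in $L_1$.

Let $Q_hf(x)$ be $\sqrt{hw(x)}$ times the second moment of one summand. Then $Q_h$ is a positive linear operator and $Q_hf\le CPf$. We have
$$k_h(x,t)^2=a_h(x)k_{h/2}(x,t),\qquad a_h(x)=k_h(x,x)^2/k_{h/2}(x,x).$$
The function $\sqrt{hw}\,a_h$ is bounded by (8), and it tends to $1/(2\sqrt\pi)$ on $(0,1)$ by Stirling's formula. For the two estimators, $Q_hf$ equals
$$\sqrt{hw}\,a_h\,T_{h/2}f\qquad\text{and}\qquad\sqrt w\,S_{h/2}(\sqrt h\,a_hf)$$
respectively. Hence $Q_hf\to f/(2\sqrt\pi)$ in $L_1$ when $f$ has compact support in $(0,1)$. By approximation this holds for every $f$.

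Since $\int w^{-1/2}<\infty$, the Cauchy–Schwarz inequality gives $w^{-1/4}\sqrt{Q_hf}\to\alpha$ in $L_1$. This function differs from $h^{1/4}s_h$ by at most $h^{1/4}Pf$, which tends to zero in $L_1$. ■

Consequently, as $h\to0$ and $\varepsilon\to0$,
$$(1-o(1))\max\{\|Pf-f\|,A\varepsilon\}\le\mathbb EJ_{n,h}\le\|Pf-f\|+(1+o(1))A\varepsilon.\tag{10}$$
Taking $h=1/n$ shows that $R_n(f)$ and $R_n^*(f)$ tend to zero. We call a sequence $h_n$ *optimal* for an estimator if its risk exceeds the infimum by at most $1/n$.

**Lemma 2.7** *Suppose that an optimal sequence tends to $h_*\in[0,\infty]$ along a subsequence. If $h_*>0$, then $P_{h_*}f=f$. If $h_*=0$, then $\varepsilon\to0$ along the subsequence. The only density fixed by any $T_h$ is $1$.*

**Proof** The first claim follows from $\mathbb EJ_{n,h}\ge\|P_hf-f\|$ and continuity in $h$.

For the second, suppose that $h_n\to0$ and $n\sqrt{h_n}\le K$ along a further subsequence. We may take $K$ as large as we like. For fixed $h$ the risk is nonincreasing in $n$, by convexity, because the estimator is the average of its leave-one-out versions. So we may bound it below by the risk at sample size $\lceil K/\sqrt{h_n}\rceil$. By Lemma 2.6 the latter is eventually at least $A/(2\sqrt{K+1})$. This contradicts the convergence of the risk to zero.

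Finally, if $T_hf=f$, then $f$ has a version that is continuous on $[0,1]$. Evaluating the equation at a maximum point shows that $f$ is constant. ■

Thus optimal sequences satisfy $h_n\to0$ and $\varepsilon\to0$ unless $f$ is fixed by some $P_h$. The tolerance $1/n$ is then negligible compared with $\varepsilon$.

### 2.3 Proof of Theorem 2.1

For (a), take $h=\infty$.

For (b), the bandwidth $h_0$ gives an unbiased estimator, so $R_n^*=O(n^{-1/2})$. An optimal sequence cannot accumulate at $0$, since (10) would give a risk of larger order. The $q_h$ are distinct, so $h_n\to h_0$ by Lemma 2.7. Near $h_0$ the summands are uniformly bounded, and (9) gives
$$\sqrt n\,\mathbb EJ_{n,h}\ge\sqrt{\frac2\pi}\int_0^1s_h-O(n^{-1/2}),$$
with equality at $h=h_0$. Now $\int s_h$ is continuous in $h$. It is positive at $h_0$ because $k_{h_0}(\cdot,x)$ is strictly log-concave. This proves (b).

For (c), we may assume that $h\to0$ and $\varepsilon\to0$. By Lemma 2.2 the bias is $\nu_h-h^2q_0$. On $\{w\ge\eta\}$ we have $\nu_h=o(h^2)$ uniformly. On $\{w<\eta\}$ the integrand of Lemma 2.6 differs from $\nu_h$ by at most $\varepsilon\alpha+h^2q_0$. Letting $\eta\to0$ after $h\to0$, we obtain
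$$\mathbb EJ_{n,h}=h^2+\int_0^1\mathbb E|\varepsilon\alpha Z+h^2q_0|+o(h^2+\varepsilon).$$
With $h=\lambda n^{-2/9}$ the right side is $n^{-4/9}G(\lambda)(1+o(1))$, because $G(\lambda)\ge\lambda^2+A\lambda^{-1/4}$. This inequality also shows that the continuous function $G$ attains a positive minimum.

For (d), Lemma 2.5 gives $\|Sf-f\|\ge ch\|f-q_0\|$ for all small $h$. Along an optimal sequence, (10) and $\max(a,b)\ge a^{1/5}b^{4/5}$ give the result, since $h^{1/5}\varepsilon^{4/5}=n^{-2/5}$. ■

The same argument with the second inequality of Lemma 2.5 gives
$$\liminf_{n\to\infty}n^{2/5}R_n(f)>0\qquad\text{for every density } f\ne1.\tag{11}$$

## 3 Comparison with the Beta Kernel Estimator

We now compare the two biases at the same bandwidth. No smoothness is assumed.

**Theorem 3.1** *(Equivalence off the arc).*

*(a) For $h\le1/10$ and every $g\in L_1[0,1]$,*
$$c\,(\|Tg-g\|+h\|g\|)\le\|Sg-g\|+h\|g\|\le C\,(\|Tg-g\|+h\|g\|).$$

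*(b) For every density $f\notin\mathcal A$,*
$$c\|f-q_0\|\le\liminf_{n\to\infty}\frac{R_n^*(f)}{R_n(f)}\le\limsup_{n\to\infty}\frac{R_n^*(f)}{R_n(f)}\le\frac C{\|f-1\|}.$$

*(c) The ratio $R_n^*(f)/R_n(f)$ is $O(n^{-2/45})$ for $f=q_0$, and $O(n^{-1/10})$ for $f=q_h$ with $0<h<\infty$.*

**Remark 2** For $f\in C^2([0,1])$, Taylor's formula and (1) give $\|Tf-f\|=O(h)$. By (a) and (10), $R_n^*(f)=O(n^{-2/5})$. So the rate in Theorem 2.1(d) is attained by every $C^2$ density off the arc.

Let $V(g)$ be the total variation of $g$ extended by zero to the line. For nonnegative unimodal $g$ we have $V(g)=2\sup g$. The first lemma bounds $T-S$ in terms of $V$, and the second bounds $V$ in terms of either bias. In both, $h\le1/10$.

**Lemma 3.1** *If $V(g)<\infty$, then*
$$\|Tg-Sg\|\le ChV(g),\qquad\|Pg-g\|\le C\int_{[0,1]}(h+\sqrt{hs})\,|dg|(s).$$

**Proof** Since $g$ is a superposition of the steps $H_s=1_{[s,1]}$, it suffices to treat a single step. Put
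$$I(s)=\iint_{x<s<t}|k(x,t)-k(t,x)|,\qquad I_j(s)=\iint_{x<s<t}(t-x)^j\{k(x,t)+k(t,x)\}.$$
Write $H_s=1-1_{[0,s)}$ when evaluating at points to the right of $s$. This gives
$$\|TH_s-SH_s\|\le\|S1-1\|+2I(s),\qquad\|TH_s-H_s\|=I_0(s).$$
We must therefore show that $I(s)\le Ch$ and $I_0(s)\le C(h+\sqrt{hs})$. By symmetry assume $s\le1/2$. If $s\le h$, then $I\le I_0\le3h$. Otherwise put $\delta=\sqrt{hs}\in[h,s]$.

We first show that
$$I_j(s)\le C\delta^{j+1},\qquad0\le j\le3.\tag{12}$$
With $z=|x-s|$, we have
$$I_j(s)\le\int_0^1\mathbb E\big[|Y_x-x|^j;\,|Y_x-x|\ge z\big]\,dx.$$
For $z\le\delta$ we have $hW(x)\le C\delta^2$, so the integrand is at most $C\delta^j$. For $z>\delta$ we have $hW(x)\le3\delta z$, so the tenth moment bounds the integrand by $C\delta^5z^{j-5}$. Integration gives (12).

Next, $\partial_t\log k(x,t)=m(x-t)/w(t)$ gives
$$\log\frac{k(x,t)}{k(t,x)}=\log\frac{k(x,x)}{k(t,t)}-m\int_x^t\frac{2y-x-t}{w(y)}\,dy.$$
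The inequalities $0<(\Gamma'/\Gamma)(u+1)-\log u<1/u$ show that $|\frac d{dy}\log k(y,y)|\le1/w(y)$. In the last integral we may subtract from $1/w(y)$ its value at the midpoint. Hence, for $s/2\le x<s<t\le3s/2$,
$$\left|\log\frac{k(x,t)}{k(t,x)}\right|\le C\left\{\frac{t-x}s+\frac{m(t-x)^3}{s^2}\right\}.$$
For the other pairs $x<s<t$ we have $t-x\ge s/2$. Since $|a-b|\le(a+b)\min\{1,|\log(a/b)|\}$ for $a,b>0$, (12) gives
$$I(s)\le C(I_1/s+mI_3/s^2)\le Ch.\qquad■$$

The next proof telescopes the iterates of the operator, a device familiar from strong converse inequalities in approximation theory (Ditzian and Ivanov, 1993). For $S$, a term-by-term estimate would lose a factor $\log m$. We avoid this loss by subtracting a source whose iterates can be summed exactly.

**Lemma 3.2** *For $P=T$ or $S$ and every $g\in L_1[0,1]$,*
$$V(Pg)\le C(m\|Pg-g\|+\|g\|).$$

**Proof** For $T$, write
$$Tg=\sum_{N=1}^{L-1}T^N(g-Tg)+T^Lg.$$
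By unimodality and (8), $V(T^Lg)\le C\|g\|$ and, for every $t$,
$$\sum_{N<L}V(k_N(\cdot,t))\le C\sum_{N\le W(t)/h}\frac1{\sqrt{NhW(t)}}+C\sum_{N>W(t)/h}\frac{\sqrt{W(t)}}{(Nh)^{3/2}}\le Cm.$$
This proves the lemma for $T$.

For $S$, use the same decomposition with $\bar S=S/(1+h)$. We have $\|g-\bar Sg\|\le\|g-Sg\|+h\|g\|$ and $V(\bar S^Lg)\le C\|g\|$. It is therefore enough to prove that, for every $x$,
$$V\Big(\sum_{N=1}^{L-1}(1+h)^{-N}k_N(x,\cdot)\Big)\le Cm.\tag{13}$$
By symmetry assume $x\le1/2$, and put $N_0=\lceil W(x)/h\rceil+1\le L$. By (8), the terms with $N<N_0$ contribute at most $Cm$.

For the other terms, let $\ell(t)=1-t$ and $\omega=2(m+1)(\ell-\bar S\ell)$. Then $\int\omega=1$. By (2),
$$\ell-\bar S\ell=\ell\,(1-M)+hwM'.$$
So (3) gives $\|\omega\|\le C$ and $\int y|\omega(y)|\,dy\le Ch$. In particular,
$$\int_0^1|x-y|^{1/2}|\omega(y)|\,dy\le C\sqrt{W(x)}.\tag{14}$$
Decompose
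$$k_N(x,\cdot)=S^N\omega+\int_0^1\{k_N(x,\cdot)-k_N(y,\cdot)\}\,\omega(y)\,dy.\tag{15}$$
The first terms telescope:
$$\sum_{N=N_0}^{L-1}\bar S^N\omega=2(m+1)(\bar S^{N_0}\ell-\bar S^L\ell).$$
Each $\bar S^N\ell$ is log-concave and at most one, so this sum has variation at most $Cm$.

It remains to bound the differences in (15). Put $\tau=Nh$, $N'=\lfloor N/2\rfloor$ and $e=k_{N'}(x,\cdot)-k_{N'}(y,\cdot)$. Then $V(e)\le C/\tau$. Let $E$ be the primitive of $e$ that vanishes outside $[0,1]$. The kernel has a monotone likelihood ratio, so the chain is stochastically monotone and $E$ has constant sign. Thus $\|E\|$ is the distance between two means, which is at most $|x-y|$ by (1). Comparing $e$ with $\{E(\cdot+\eta)-E\}/\eta$ gives
$$\|e\|\le\inf_{\eta>0}\{\eta V(e)+2\|E\|/\eta\}\le C\sqrt{|x-y|/\tau}.$$
Applying $S^{N-N'}$ and (8), we get
$$V\big(k_N(x,\cdot)-k_N(y,\cdot)\big)\le C|x-y|^{1/2}\tau^{-3/2}.$$
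By (14), the second terms of (15) contribute at most
$$C\sqrt{W(x)}\sum_{N\ge N_0}(Nh)^{-3/2}\le Cm.$$
This proves (13). ■

**Proof of Theorem 3.1** For either choice of $P$, Lemmas 3.1 and 3.2 give
$$\|(T-S)g\|\le\|(T-S)(g-Pg)\|+ChV(Pg)\le C(\|Pg-g\|+h\|g\|).$$
Part (a) follows by the triangle inequality.

For (b), take a sequence that is optimal for $\hat f_h$. By (a) and Lemma 2.5,
$$\|Sf-f\|\le\frac C{\|f-1\|}\|Tf-f\|.$$
Use the same bandwidths for $\tilde f_h$ and apply (10) to both estimators. This gives the upper bound. For a sequence that is optimal for $\tilde f_h$, we have in the same way, for large $n$,
$$\|Tf-f\|\le\frac C{\|f-q_0\|}\|Sf-f\|.$$
This gives the lower bound.

Part (c) follows from Theorem 2.1 and (11). ■

## 4 The Two Estimators for Unbounded Densities

We return to the densities for which $\tilde f_h$ was proposed. Here "unbounded" means essentially unbounded; the singularities may be anywhere in $[0,1]$.

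**Theorem 4.1** *(Unbounded densities).*

*(a) There are absolute constants $c,C>0$ such that, for every unbounded density $f$,*
$$c\le\liminf_{n\to\infty}\frac{R_n^*(f)}{R_n(f)}\le\limsup_{n\to\infty}\frac{R_n^*(f)}{R_n(f)}\le C.$$
*Moreover, $n^{2/5}R_n^*(f)$ and $n^{2/5}R_n(f)$ tend to infinity.*

*(b) For $f(x)=1/\{x\log^2(e/x)\}$, we have $R_n^*(f)/R_n(f)\to2$.*

*(c) There is a convex nonincreasing density $f$, with $f(x)\to\infty$ as $x\to0$, such that*
$$\limsup_{n\to\infty}\frac{R_n^*(f)}{R_n(f)}\le\Big(\frac23\Big)^{1/5}<1.$$

Thus the advantage of the Beta kernel estimator seen in the simulations is asymptotically limited to an absolute factor, and it can be reversed. We do not determine the best constants in (a).

**Proof of (a)** The members of $\mathcal A$ are bounded, so $f\notin\mathcal A$. Suppose that $\|Pf-f\|=O(h)$ along a sequence $h\to0$. Then $V(Pf)$ is bounded by Lemma 3.2. Since $Pf\to f$ in $L_1$, $f$ would be bounded. Hence $\|Pf-f\|/h\to\infty$ for both operators.

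The terms $h\|g\|$ in Theorem 3.1(a) are therefore negligible, and (10) gives the bounds on the ratio. The argument of Theorem 2.1(d) gives the last assertion. ■

**Proof of (b)** The distribution function is $1/\log(e/x)$. Put $\Lambda=\log(1/h)$, and let $f_1,f_2,f_3$ be the restrictions of $f$ to $[0,h/\Lambda]$, $(h/\Lambda,h\Lambda]$ and $(h\Lambda,1]$. As $h\to0$,
$$\|f_1\|\sim1/\Lambda,\qquad\|f_2\|=O(\Lambda^{-2}\log\Lambda).$$
Since $|f'(s)|\le f(s)/s$, Lemma 3.1 gives
$$\|Pf_3-f_3\|\le C\left\{h\sqrt\Lambda\,f(h\Lambda)+\sqrt h\int_{h\Lambda}^1\frac{ds}{s^{3/2}\log^2(e/s)}+\sqrt h\right\}=o(1/\Lambda).$$

For $t\le h/\Lambda$ we have $M(t)\le\int_0^1\mathbb P(mB_v\le1/\Lambda)\,dv$. This tends to zero, because $mB_v$ converges in law to a gamma variable. Thus $\|Tf_1\|=\int f_1\,S1=o(1/\Lambda)$.

On the other hand, $Sf_1$ has the same mass as $f_1$. By (8), only a fraction $O(1/\Lambda)$ of that mass lies in $[0,h/\Lambda]$. It follows that
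$$\|Tf-f\|\sim1/\Lambda,\qquad\|Sf-f\|\sim2/\Lambda.$$

By Lemma 2.7, optimal bandwidths eventually exceed $n^{-2}$. The choice $h=n^{-2}\log^8n$ gives $\varepsilon=\log^{-2}n$. So (10) yields $R_n\sim1/(2\log n)$ and $R_n^*\sim1/\log n$. ■

**Proof of (c)** Let $g_s(x)=(1-x/s)_+$ and $s_j=2^{-j^2}$. Put
$$f=\gamma\sum_{j\ge1}g_{s_j},$$
where $\gamma$ is the normalizing constant. Let $K=K(h)$ be the number of indices with $s_j>h$, so that $K\to\infty$ as $h\to0$. The terms with $s_j\le h$ have total mass $O(h)$, so they contribute $O(h)$ to either bias. Note also that $\sum_{s_j>h}h/s_j\le2$. Below, $s$ is one of the $s_j>h$.

*The bias of $\tilde f_h$.* By convexity and (2),
$$g_s-Sg_s\le g_s(1-M)+(1+h)\,h\,s^{-1}w|M'|.$$
Since $s\le1/2$, (3) gives $\int g_s(1-M)\le h/2+2h^2$. The function $g_s-Sg_s$ has integral zero, so its norm is twice the integral of its positive part. Hence $\|Sg_s-g_s\|\le h+6h^2/s$, and
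$$\|Sf-f\|\le\gamma hK+O(h).\tag{16}$$

*The bias of $\hat f_h$.* By (1), $Tg_s-g_s=E_s-D_s$, where
$$D_s(x)=\frac{h(1-2x)}{(1+2h)s}1_{\{x<s\}},\qquad E_s(x)=\frac1s\begin{cases}\mathbb E(Y_x-s)_+,&x<s,\\ \mathbb E(s-Y_x)_+,&x\ge s.\end{cases}$$
Both functions are nonnegative. Fix $0<\eta<1/2$. If $z=|x-s|>\eta s$, then $W(x)\le C_\eta z$, and the sixth moment gives $E_s(x)\le C_\eta h^3/(sz^2)$. Therefore
$$\int_{|x-s|>\eta s}E_s\le C_\eta\,h\,(h/s)^2,\tag{17}$$
and these bounds sum to $O(h)$.

Let $\Omega$ be the complement of the union of the intervals $[(1-\eta)s_j,(1+\eta)s_j]$. It contains $(2s_{j+1},(1-\eta)s_j)$, so
$$\int_\Omega D_{s_j}\ge\frac h{1+2h}(1-2s_j)\Big(1-\eta-\frac{2s_{j+1}}{s_j}\Big).$$
Put $e=Tf-f$. Summing over $j$, using (17) and then letting $\eta\to0$, we get
$$\int e_-\ge(1-o(1))\gamma hK.$$
Also
$$\int e=\int f(S1-1)\ge-\int f(1-M)\ge-\tfrac12\gamma hK-O(h).$$
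Consequently,
$$\|Tf-f\|=2\int e_-+\int e\ge\big(\tfrac32-o(1)\big)\gamma hK.\tag{18}$$

*The risks.* For fixed $a>0$ we have $\int_a^1|e|=O(h)$. Indeed, (17) handles the terms with $h<s_j<a/2$. Each of the finitely many terms with $s_j\ge a/2$ has bias $O(h)$, by Theorem 3.1(a) and the bound on $\|Sg_s-g_s\|$.

In Lemma 2.6, bound the integrand below by $|e|$ on $[0,a]$ and by $\sqrt{2/\pi}\,\varepsilon\alpha$ on $[a,1]$. Then let $a\to0$. Along a sequence $h$ that is optimal for $\hat f_h$, (18) gives
$$R_n(f)\ge(1-o(1))\big(\tfrac32\gamma hK+A\varepsilon\big).$$
Use the bandwidth $h'=(3/2)^{4/5}h$ for the transposed estimator. Since $K(h')\le K(h)$, (10) and (16) give
$$R_n^*(f)\le(1+o(1))\Big\{\big(\tfrac32\big)^{4/5}\gamma hK+\big(\tfrac23\big)^{1/5}A\varepsilon\Big\}\le(1+o(1))\big(\tfrac23\big)^{1/5}R_n(f).\qquad■$$
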